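# Negative Regret Is the Price of Small Memory in Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's Universal Portfolio stays within $O(d\ln T)$ of the log-wealth of the best constant rebalanced portfolio and never exceeds it, but it keeps every past return. Algorithms with logarithmic regret and small memory, such as the damped online Newton step of Mhammedi and Rakhlin, rely on negative regret terms and may finish far ahead of this benchmark. We ask whether that can be avoided, and show that it cannot. Consider a learner with $M$ bits of memory that may reread the whole history $P$ times. For bounded returns and $\ln T\ll d\le T^{o(1)}$, we determine how negative the regret of a logarithmic-regret learner must sometimes be. Up to factors $T^{o(1)}$, the answer is $T/((P+1)^2\sqrt M)$ when $(P+1)^2M$ is polynomially smaller than $T$. It drops to $O(d\ln T)$ when $(P+1)^2M$ is polynomially larger than $T$. In particular, the wealth of the Universal Portfolio cannot be reproduced within a factor $e^{\sqrt T}$ using $T^{0.99}$ bits. With subpolynomial memory and random access to the history, matching the benchmark takes $T^{1/2\pm o(1)}$ lookups per round.

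## 1 Introduction

We study online portfolio selection with $d$ assets and $T$ rounds. In round $t$ the learner picks $p_t$ in the simplex $\Delta_d$, sees a return vector $r_t\in\mathbb R^d_{\ge0}\setminus\{0\}$, and pays $\ell_t(p_t)=-\ln\langle r_t,p_t\rangle$. The regret $\mathcal R_T$ is its total loss minus that of the best fixed portfolio. This difference can be negative, and we call $\mathcal W_T=\max(0,-\mathcal R_T)$ the *windfall*.

The Universal Portfolio [Cov91, CO96] has regret $O(d\ln T)$. Its wealth is an average over fixed portfolios, so its windfall is zero. Its known implementations [KV02] keep the whole history, as do Follow-the-Regularized-Leader (FTRL) [AH05] and VB-FTRL [JOG22]. Ada-BARRONS [LWZ18] goes back to the history in every round to recompute a regularized leader.

Mhammedi and Rakhlin [MR22] removed that computation. Their algorithm, AdaMix+DONS, has regret $O(d^2\ln^5T)$ and uses $\mathrm{poly}(d,\ln T)$ space and time per round. BISONS [ZAK22] reaches $O(d^2\ln^2T)$, and Jouanne, Santoni and Scullin [JSS26] recently obtained $O(d\ln T)$ with $\mathrm{poly}(d)$ real registers. In each of these analyses, the learner pays for forgetting the past by getting ahead of the comparator. This suggests a question:

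> *Must a memory-efficient algorithm with small regret sometimes beat the best portfolio by a large margin? How much memory, and how many returns to the history, does it take to merely match it?*

| Algorithm | Regret | Worst-case windfall | Memory |
|---|---|---|---|
| Universal Portfolio [Cov91] | $d\ln T$ | $0$ | whole history |
| AdaMix+DONS [MR22] | $d^2\ln^5T$ | not controlled | $\mathrm{poly}(d,\ln T)$ numbers |
| BISONS [ZAK22] | $d^2\ln^2T$ | not controlled | $\mathrm{poly}(d,\ln T)$ numbers |
| [JSS26] | $d\ln T$ | not controlled | $\mathrm{poly}(d)$ numbers |
| Any algorithm (**this work**) | $T^{o(1)}$ | $\ge T^{1-o(1)}/((P+1)^2\sqrt M)$ | $M$ bits, $P$ refits |
| Switch+Track (**this work**) | $d\ln T$ | $\le T^{1+o(1)}/((P+1)^2\sqrt M)$ | $M$ bits, $P$ refits |

*Table 1. A refit is one full access to the history. The last two rows refer to bounded returns, in the first regime of Theorem 12.*

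Bounds on the windfall are known as best-case lower bounds. They hold for FTRL [GM16, GMM21] and are used to obtain group fairness [BGLS18]. Guzmán, Mehta and Mortazavi [GMM21] showed that one particular method, linearized FTRL, can have a linear windfall, and they asked under what conditions negative regret arises. We know of no earlier result that forces a windfall on every algorithm with limited memory.

**Contributions.** We prove a lower bound for all randomized algorithms, with unlimited computation and with returns in $[1/2,3/2]$ (Theorem 6). It has three consequences.

- With $d=\lceil\ln^2T\rceil$ assets, every algorithm with polylogarithmic regret and polylogarithmically many bits has windfall $T/\mathrm{polylog}(T)$ on some market. This covers any such finite-precision implementation of [MR22, ZAK22, JSS26].
- When $d/\ln T\to\infty$ and $d=T^{o(1)}$, no algorithm with $T^{1-\varepsilon}$ bits reproduces the Universal Portfolio's wealth within a factor $e^{\sqrt T}$.
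- Free storage of the history does not remove the difficulty, since a small-memory learner must then look up $T^{1/2-o(1)}$ past returns per round (Corollary 13).

We also give an algorithm that meets the lower bound along the whole tradeoff between memory and refits, while keeping regret $O(d\ln T)$ (Theorem 12). Without refits, the upper bound extends to arbitrary returns (Proposition 14). Our upper bounds concern memory and access to the history; we make no claim about arithmetic cost.

**Outline.** §2 fixes the model. §3 explains the main ideas and their origins. §4 gives the hard market, the algorithm, and the final guarantees. Proofs are in the appendices.

## 2 Preliminaries

Throughout, $d,T\ge2$ and $\|x\|_V^2=x^\top Vx$. A *market* is a sequence $(r_t)_{t\in[T]}$, and it is *bounded* if all $r_t\in[1/2,3/2]^d$. We write
$$L_t=\sum_{s\le t}\ell_s(p_s),\qquad L_T^*=\min_{u\in\Delta_d}\sum_{t\le T}\ell_t(u),\qquad \mathcal R_T=L_T-L_T^*.$$
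Since
$$\mathcal W_T=(|\mathcal R_T|-\mathcal R_T)/2,\tag{1}$$
an algorithm with small expected regret and large $\mathbb E|\mathcal R_T|$ has a large expected windfall.

**Memory and access to the history.**

**Definition 1.** An *$(M,P,Q)$-algorithm* knows $d$, $T$ and the current round, and has a free random seed. Between rounds it carries only a state in $\{0,1\}^M$. Within a round it may compute without restriction, and it may at any moment request

- a *refit*, which reveals all earlier returns, or
- a *lookup*, which reveals one earlier return of its choice.

Every run makes at most $P$ refits and at most $QT$ lookups.

Ordinary small-space algorithms have $P=Q=0$. A refit can be simulated by $T$ lookups, so an $(M,P,0)$-algorithm yields an $(M,0,P)$-algorithm.

**Known results.** We use the following facts.

**Lemma 2** ([Cov91; CO96, Theorem 1]). *On every market of length $n$, the Universal Portfolio with the uniform prior has regret in $[0,(d-1)\ln(n+1)]$.*

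**Lemma 3.** *Let $\sigma$ be uniform on $\{\pm1\}^m$.*

**I)** *(Khintchine's inequality [Sza76].) For all $a\in\mathbb R^m$ and $b\in\mathbb R$, we have $\mathbb E|\langle a,\sigma\rangle+b|\ge\mathbb E|\langle a,\sigma\rangle|\ge\|a\|_2/\sqrt2$.*

**II)** *(Talagrand's inequality [Ver18, Theorem 5.2.16].) There is an absolute $c>0$ such that, if $f$ is convex and $\lambda$-Lipschitz in the Euclidean norm, then $\mathbb P(|f(\sigma)-\mathbb Ef(\sigma)|\ge x)\le2e^{-cx^2/\lambda^2}$.*

**Additional notation.** Let $D=20d\ln(dT)$. Let $\mathcal U$ be the set of portfolios whose coordinates are multiples of $(dT)^{-5}$. Then $|\mathcal U|\le(dT)^{6d}$, and every $v\in\Delta_d$ has a point $\hat v\in\mathcal U$ with $\|\hat v-v\|_1\le d^{-4}T^{-5}$.

## 3 Background, Obstacles, and Proof Sketch

### 3.1 Negative Terms in Efficient Algorithms

The regret bound of the base algorithm in [MR22] contains a negative multiple of $\sum_i\max_tu_i/p_{t,i}$, as in [LWZ18]. This term is large when the quadratic model of the past is unreliable at the comparator $u$. It pays for moving to a new instance, and so the history need not be consulted. The analysis only needs this gain to be large enough. To avoid a windfall, the learner would also need to know its size.

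### 3.2 Turning the Optimal Loss into a Query

We encode $N\approx M$ random signs in $n$ rounds, so that the cumulative losses of $N$ particular portfolios are the Hadamard transform of these signs. Each loss fluctuates on the scale $n/\sqrt N$, and $M$ bits cannot predict most of them. Sketching lower bounds of this kind are known for itemset frequencies [LMTU16] and subspace sketches [LWW20]. The latter also exploit a Fourier coefficient of a kernel on the cube. See [ABL+20] for related bounds for streaming SVMs.

The obstacle is that the learner is never asked for the loss of a given portfolio. Its benchmark is an *optimum*, whose location could depend on the hidden signs. We therefore build the signal from blocks that are symmetric on $N$ faces of the simplex at once. It is then enough to push the optimum onto a face, and symmetry places it exactly at the center.

### 3.3 Asking Many Queries

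One refit answers one query, so we need many queries. Overwhelming the past each time would allow only $O(\ln T)$ of them.

Instead, we push with small returns $\mathbf 1+\gamma z$ for about $n/\gamma$ rounds, and undo the push with $\mathbf 1-\gamma z$. The residue has size $n\gamma$, and it can be kept symmetric. Thus about $1/\gamma$ queries can be asked in about $n/\gamma^2$ rounds. Taking $1/\gamma\approx P+1$ gives $n\approx T/(P+1)^2$ and an error of order $n/\sqrt M$.

To handle lookups, we hide the signal rounds among uninformative ones. We then simulate all queries together, as in lower bounds for succinct data structures [GM07].

### 3.4 Tracking the Leader

FTRL has small regret and small windfall, so we follow its iterates approximately, much as [MR22] follow mirror descent. Ignore factors of $d$ and $T^{o(1)}$. The leader travels a total distance $\sqrt T$ in the Hessian norm, and hence a distance $\sqrt n$ between refits, where again $n=T/(P+1)^2$.

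Over such a distance, rounds of leverage below $1/n$ are described accurately by one Taylor polynomial. There are only about $n$ other rounds. We store them if they fit, and otherwise sample $M$ of them, at a cost of $n/\sqrt M$.

Separating rounds by leverage also appears in [JSS26], where the merged rounds are replaced by a quadratic minorant. We need a two-sided approximation instead. The sampling rule comes from online row sampling [CMP16], and polynomial summaries of likelihoods are used in [HAB17].

## 4 The Tradeoff Between Memory, Refits, and Windfall

### 4.1 The Hard Market

Fix $M,P,Q$, an integer $k\ge1$, and a real $\nu$ with
$$d\ge CkM^{1/k},\qquad \nu\ge C^kM,\qquad T\ge Ck\nu(1+P+Q\nu)^2,\tag{2}$$
where $M\ge1$. We use two large absolute constants: $C_0$ is chosen first, and then $C$.

Let $N$ be the power of two in $[C_0M,2C_0M)$. Write $N=m_1\cdots m_k$ with powers of two $m_a\le2N^{1/k}$. The assets are the pairs $(a,i)$ with $a\in[k]$ and $i\in[m_a]$, and we call $a$ the *group*. By (2) there are at most $d$ of them. Any remaining assets duplicate $(1,1)$, which does not affect $L_T^*$.

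Let $\mathcal S=[m_1]\times\dots\times[m_k]$. For $S\in\mathcal S$, let $u^S$ put weight $1/k$ on each asset $(a,S_a)$. Let $H_a$ be a Hadamard matrix of order $m_a$. Then $H(j,S)=\prod_aH_a(j_a,S_a)$ is a Hadamard matrix of order $N$.

Let $n$ be the largest multiple of $2^{k-1}N$ that is at most $\nu$, so that $n\ge\nu/2$. Set
$$B=\lfloor T/(2n)\rfloor,\qquad \Lambda=\lceil1+2P+176Qn\rceil,\qquad \gamma=\frac1{8\Lambda},\qquad h=24n\Lambda.$$

**The signal.** Draw $\sigma$ uniformly from $\{\pm1\}^{\mathcal S}$. For $j\in\mathcal S$, *block $j$* is a list of $n/N$ vectors of the form
$$r_{(a,i)}=1+\tfrac12s_aH_a(j_a,i).$$
Here $s$ runs, in a fixed order and equally often, through the vectors in $\{\pm1\}^k$ with $\prod_as_a=\sigma_j$.

Split the first $nB$ rounds into $n$ windows of length $B$. Assign the $n$ signal vectors to the windows in a fixed order, and put each at an independent uniform position in its window. All other rounds in the windows have return $\mathbf 1$.

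**The queries.** Let $z^{S,a}$ equal $1$ at $(a,S_a)$, $-1$ at the other assets of group $a$, and $0$ elsewhere. The *push* for $S$ consists of $h$ rounds with return $\mathbf 1+\gamma z^{S,a}$ for each $a\in[k]$. The *release* for $S$ is the same with $\mathbf 1-\gamma z^{S,a}$.

Draw $J\in[\Lambda]$ and $S^1,\dots,S^\Lambda\in\mathcal S$ independently and uniformly. After the signal, play the push and then the release for each of $S^1,\dots,S^{J-1}$. Then play the push for $S^J$, and fill the remaining rounds with $\mathbf 1$. This fits in $T$ rounds because $2kh\Lambda=48kn\Lambda^2\le T/2$ by (2).

The first lemma computes the benchmark exactly. Let $Y=H^\top\sigma/\sqrt N$.

**Lemma 4.** *On this market $u^{S^J}$ is optimal, and $L_T^*=c_J-\beta Y_{S^J}$. Here $c_J$ depends only on $J$, and $\beta$ is a deterministic number with $|\beta|\ge n/(k(2e)^k\sqrt N)$.*

Next we show that no memory state predicts $Y$. Fix an algorithm, its seed, $J$, and $S^1,\dots,S^{J-1}$. Put $\bar q=\lfloor B/22\rfloor$.

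For a state $\xi\in\{0,1\}^M$ and $S\in\mathcal S$, start the algorithm in state $\xi$ at the beginning of the $J$th push, and run it through the push for $S$. Answer lookups truthfully, but *abort* if it requests a refit or more than $\bar q$ lookups. Let $\mathcal G_\xi$ be the set of $S$ for which the run is not aborted, and let $\phi_{\xi,S}$ be the loss incurred in that run. Define
$$\mathrm{err}_\xi=\min_{w\in\mathbb R}\frac1N\sum_{S\in\mathcal G_\xi}\bigl|Y_S+\phi_{\xi,S}/\beta+w\bigr|.$$
The free parameter $w$ accounts for the loss incurred before the push.

**Lemma 5.** *With probability at least $0.99$ over $\sigma$ and the positions, every $\xi\in\{0,1\}^M$ satisfies $\mathrm{err}_\xi\ge|\mathcal G_\xi|/(3N)-0.02$.*

Together, these lemmas give the lower bound.

**Theorem 6 (Lower bound).** *There is an absolute constant $C$ such that, whenever (2) holds, every $(M,P,Q)$-algorithm satisfies, on the random bounded market above,*
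$$\mathbb E|\mathcal R_T|\ge C^{-k}\,\nu/\sqrt M.$$

For example, let $P=Q=0$ and $M\le d^a$ for a constant $a$. Taking $k=\lceil a\rceil+1$ gives $\mathbb E|\mathcal R_T|=\Omega_a(T/\sqrt M)$ once $d$ and $T/M$ are large enough.

### 4.2 Base Algorithm: Tracking the Leader (Track)

Here the market is bounded. We first round returns to multiples of $1/(2T)$ in $[1/2,3/2]$. This changes each loss by at most $1/T$ and the regret by at most $2$. We keep the notation $r_t,\ell_t$ for the rounded market.

The parameters are the refit budget $P$, a degree $k\ge1$, and a power of two $K\ge4$. Set
$$\rho=\frac{T^{-3/k}}8,\qquad \theta=\frac{\rho(P+1)}{15\sqrt{DT}},\qquad \Gamma=\begin{cases}0&\text{if }K\theta^2\ge1,\\ 4D/(\theta^2\sqrt K)&\text{otherwise.}\end{cases}$$
We assume $\Gamma\le T$, since otherwise any constant portfolio satisfies the bound of Theorem 10.

Let $\mathrm{Tay}(\ell,w)$ be the degree-$k$ Taylor polynomial of $\ell$ at $w$. We write it in the monomial basis and round its coefficients to multiples of $T^{-3}(d+1)^{-k}/2$.

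**Algorithm 1 (Track).** Set $w_1=\mathbf 1/d$, $V_0=3dI$, $Z=0$, $\Pi=0$ and $\mathcal K=\emptyset$. In round $t$:

1. Play $w_t$ and observe $r_t$. Let $\lambda_t$ be $\|r_t\|_{V_{t-1}^{-1}}$ rounded up to an integer power of two. Call the round *light* if $\lambda_t\le\theta$, and *heavy* otherwise.
2. Let $q_t=1$ for a light round and $q_t=\min(1,K\lambda_t^2)$ for a heavy one. Draw $\omega_t=1/q_t$ with probability $q_t$, and $\omega_t=0$ otherwise. Set $V_t=V_{t-1}+\omega_tr_tr_t^\top$.
3. If the round is light, add $\mathrm{Tay}(\ell_t,w_t)$ to $\Pi$. If it is heavy and $\omega_t>0$, add $t$ to $\mathcal K$ and store $(t,\omega_t,r_t)$.
4. Set $\delta_t=9\omega_t\lambda_t+7/T$ and add $\delta_t$ to $Z$.
5. If $\theta Z\le\rho$, let $w_{t+1}$ minimize
$$\tilde F_t(u)=\tfrac{3d}2\|u\|_2^2+\Pi(u)+\sum_{s\in\mathcal K}\omega_s\ell_s(u)$$
over $\{u\in\mathcal U:\|u-w_t\|_{V_t}\le\delta_t\}$.
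6. Otherwise, refit. Let $w_{t+1}$ minimize
$$F_t(u)=\tfrac{3d}2\|u\|_2^2+\sum_{s\le t}\omega_s\ell_s(u)$$
over $\mathcal U$. Reset $\Pi$ to the sum of $\mathrm{Tay}(\ell_s,w_{t+1})$ over light $s\le t$, and reset $Z$ to $0$.

During a refit, all past labels and weights can be recomputed from the history and $\mathcal K$. If a $(P+1)$th refit is requested, the algorithm plays $\mathbf 1/d$ from then on. We analyze it without this cutoff, and show in Lemma 9 that the cutoff is unlikely to be reached.

Let $v_{t+1}=\arg\min_{u\in\Delta_d}F_t(u)$ be the exact leaders, so that $v_1=w_1$. We first bound their weighted regret on both sides.

**Lemma 7.** *We have $V_t\preceq2V_{t-1}$, $\ \sum_t\omega_t\lambda_t^2\le D$, and $\|v_{t+1}-v_t\|_{V_t}\le9\omega_t\lambda_t$. Moreover,*
$$\Bigl|\sum_t\omega_t\ell_t(v_t)-\min_{u\in\Delta_d}\sum_t\omega_t\ell_t(u)\Bigr|\le18(D+\Gamma)+\tfrac{3d}2.$$

The portfolios played stay close to these leaders.

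**Lemma 8.** *For all $t$, $\|w_t-v_t\|_{V_{t-1}}\le4/T$.*

It remains to remove the weights and count the refits.

**Lemma 9.** *With probability at least $1-T^{-2}$, at most $P$ refits are requested, and*
$$\Bigl|\sum_t(\omega_t-1)\ell_t(v_t)\Bigr|\le\Gamma,\qquad \sup_{u\in\Delta_d}\Bigl|\sum_t(\omega_t-1)\ell_t(u)\Bigr|\le\Gamma+1.$$

**Theorem 10 (Base algorithm).** *Track is an $(M,P,0)$-algorithm with $M=O(KD^2+k(d+1)^k\ln(dT))$. On every bounded market, $|\mathcal R_T|\le20(D+\Gamma)$ with probability at least $1-T^{-2}$. Here*
$$\Gamma=O\!\left(\frac{D^2\,T^{1+6/k}}{(P+1)^2\sqrt K}\right),\qquad\text{and }\ \Gamma=0\ \text{ if }\ K(P+1)^2\ge120^2D\,T^{1+6/k}.$$

### 4.3 Final Algorithm and Guarantee

The regret of Track itself may be of order $\Gamma$. A single switch moves this error to the negative side.

**Algorithm 2 (Switch).** The inputs are two algorithms $\mathsf A,\mathsf A'$ and a number $R'\ge0$. Run both, and keep a counter within $1$ of $L_t^{\mathsf A'}-L_t^{\mathsf A}$ by rounding increments to multiples of $1/T$. Follow $\mathsf A$ until the counter first reaches $R'+1$, and follow $\mathsf A'$ in all later rounds.

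**Lemma 11.** *Suppose that $\mathcal R_T^{\mathsf A}\le R$ with $R\ge0$, that $|\mathcal R_T^{\mathsf A'}|\le R'$, and that the losses of the two algorithms differ by at most $c$ in each round. Then Switch satisfies $-2R'-c-2\le\mathcal R_T\le R$.*

Our final algorithm takes $\mathsf A'$ to be Track and $\mathsf A$ to be the Newton-type method of Lemma 17.

**Theorem 12 (Main result).** *Let $d=d(T)$ satisfy $d/\ln T\to\infty$ and $d=T^{o(1)}$. Fix $\mu>0$ and $\pi\ge0$, and let $M=\lceil T^\mu\rceil$ and $P+1=\lfloor T^\pi\rfloor$.*

*Consider the $(M,P,0)$-algorithms whose expected regret is at most $C_1d\ln T$ on every bounded market, where $C_1$ is a large enough absolute constant. Let $\mathcal W^*$ be the infimum over these algorithms of the supremum of $\mathbb E\mathcal W_T$ over bounded markets. Then*
$$\mathcal W^*=\begin{cases}T^{\,1-2\pi-\mu/2+o(1)}&\text{if }2\pi+\mu<1,\\ O(d\ln T)&\text{if }2\pi+\mu>1.\end{cases}$$
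*The lower bound also holds when the regret is only required to be $T^{o(1)}$.*

Some growth of $d$ is necessary. On a bounded market $|\langle r_t-\mathbf 1,u\rangle|\le1/2$, so one polynomial of degree $m=O(\ln T)$ approximates the cumulative loss to accuracy $T^{-2}$ on all of $\Delta_d$. When $d=o(\ln T)$, it has only $\binom{m+d}d=T^{o(1)}$ coefficients, and the leader can be tracked from these.

**Corollary 13 (Random access).** *Let $d$ be as in Theorem 12. A $(T^{o(1)},0,Q)$-algorithm with $\mathbb E|\mathcal R_T|\le T^{o(1)}$ on all bounded markets has $Q\ge T^{1/2-o(1)}$. Conversely, for every fixed $\alpha>0$, $\mathrm{poly}(d,\ln T)$ bits and $Q=T^{1/2+\alpha}$ suffice for $|\mathcal R_T|=O(d\ln T)$ on all bounded markets.*

Without refits, the upper bound needs no assumption on the returns. The next result can be applied to the algorithms of [MR22] or [JSS26].

**Proposition 14 (Arbitrary returns).** *Let $\mathsf A$ have regret at most $R\ge0$ on all markets, and let $D\le K\le T$. With $O(KD)$ additional bits and no additional access to the history, one can guarantee on every market, with probability at least $1-T^{-2}$,*
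$$-O\bigl(T\ln(dT)\sqrt{D/K}\bigr)\le\mathcal R_T\le R+O(1).$$

We leave open the boundary case $2\pi+\mu=1$, the tradeoff with refits for unbounded returns, and the exact number of lookups when $M$ is polynomial in $T$.

## Appendix A. Technical Lemmas

**Lemma 15.** *Let $V_0\succ0$ and $V_t=V_{t-1}+x_tx_t^\top$, with $\|x_t\|_{V_{t-1}^{-1}}\le1$. Then $\sum_t\|x_t\|^2_{V_{t-1}^{-1}}\le2\ln(\det V_T/\det V_0)$.*

*Proof.* This is standard [HAK07]. We have $\det V_t/\det V_{t-1}=1+\|x_t\|^2_{V_{t-1}^{-1}}$, and $y\le2\ln(1+y)$ on $[0,1]$. ∎

**Lemma 16.** *Let $\omega_t$ equal $1/q_t$ with probability $q_t$, and $0$ otherwise. Suppose $q_t\in[1/b,1]$ and $z_t\in[-1,1]$ are determined before $\omega_t$ is drawn. Let $\mathcal N=|\{t:q_t<1\}|$ and $0<\eta\le1/b$. With probability at least $1-e^{-D}$,*
$$\sum_t(\omega_t-1)z_t\le\eta b\,\mathcal N+D/\eta.$$

*Proof.* The variable $X_t=(\omega_t-1)z_t$ has conditional mean zero and satisfies $|X_t|\le b$. Its conditional variance is at most $b\,\mathbb I\{q_t<1\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, iterated conditioning gives $\mathbb E\exp(\eta\sum_tX_t-\eta^2b\,\mathcal N)\le1$. Apply Markov's inequality. ∎

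We always apply this lemma to at most $2|\mathcal U|+4\le(dT)^{7d}$ sequences $(z_t)$. The total failure probability is then at most $T^{-2}$.

**Lemma 17.** *There is a deterministic $(O(d^2\ln T),0,0)$-algorithm with regret $O(d\ln T)$ on bounded markets.*

*Proof.* We round the gradients in Follow-the-Approximate-Leader [HAK07]. Let $g_t\in[0,3]^d$ be $r_t/\langle r_t,p_t\rangle$ rounded down to multiples of $1/T$, and put $f_t(u)=\frac15(\langle g_t,u\rangle-\frac72)^2$. On $(0,3]$ we have
$$\ln x\le(x-1)-\tfrac15(x-1)^2=\tfrac15\bigl[(1-\tfrac72)^2-(x-\tfrac72)^2\bigr].$$
Taking $x=\langle r_t,u\rangle/\langle r_t,p_t\rangle$ gives $\ell_t(p_t)-\ell_t(u)\le f_t(p_t)-f_t(u)+4/T$.

Play $p_{t+1}=\arg\min_{\Delta_d}G_t$, where $G_t(u)=2d\|u\|_2^2+\sum_{s\le t}f_s(u)$. This requires storing only $\sum_sg_s$ and $A_t=10dI+\sum_{s\le t}g_sg_s^\top$. Since $\nabla^2G_t=\frac25A_t$, optimality of $p_t$ and $p_{t+1}$ gives
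$$\tfrac15\|p_t-p_{t+1}\|_{A_t}^2\le G_t(p_t)-G_t(p_{t+1})\le f_t(p_t)-f_t(p_{t+1})\le2\|g_t\|_{A_{t-1}^{-1}}\|p_t-p_{t+1}\|_{A_t}.$$
Hence $G_t(p_t)-G_t(p_{t+1})\le20\|g_t\|^2_{A_{t-1}^{-1}}$. Summing and using Lemma 15, we get $\sum_t(f_t(p_t)-f_t(u))\le2d+40d\ln(1+T)$. ∎

## Appendix B. Proof of Theorem 6 (Lower Bound)

We derive the theorem first, and then prove its two lemmas.

**Proof of Theorem 6.** Let $\xi^*$ be the actual state at the start of the $J$th push, and let $L'$ be the loss incurred before that push. Neither depends on $S^J$. The final rounds with return $\mathbf 1$ have zero loss. So, if $S^J\in\mathcal G_{\xi^*}$, Lemma 4 gives
$$\mathcal R_T=\beta\Bigl(Y_{S^J}+\phi_{\xi^*,S^J}/\beta+(L'-c_J)/\beta\Bigr).$$
Averaging over $S^J$ first, we obtain $\mathbb E|\mathcal R_T|\ge|\beta|\,\mathbb E\,\mathrm{err}_{\xi^*}$.

Up to the end of the $J$th push, the run coincides with the run on the market that contains all $\Lambda$ pushes. In that run, at most $P$ pushes contain a refit. Since $B\ge T/(4n)$, the number of pushes with more than $\bar q$ lookups is at most
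$$\frac{QT}{\bar q+1}\le\frac{22QT}B\le88Qn.$$
As $J$ is uniform, $\mathbb E|\mathcal G_{\xi^*}|/N=\mathbb P(S^J\in\mathcal G_{\xi^*})\ge1/2$.

Lemma 5 holds for all states at once, so it applies to $\xi^*$. Using $\mathrm{err}_{\xi^*}\ge0$ on its failure event, we get
$$\mathbb E\,\mathrm{err}_{\xi^*}\ge\tfrac16-0.02-\tfrac{0.01}3\ge\tfrac18.$$
Finally, $|\beta|/8\ge\nu/(16k(2e)^k\sqrt{2C_0M})\ge C^{-k}\nu/\sqrt M$. ∎

**Proof of Lemma 4.** Write $S=S^J$ and $G(u)=\sum_t\ln\langle r_t,u\rangle$. Consider a portfolio with weight $x_a$ on $(a,S_a)$ and no other weight. The contributions to $G$ are as follows.

- Block $j$ contributes $n/N$ times the average of $\ln(1+\frac12\sum_ay_ax_a)$ over all $y\in\{\pm1\}^k$ with $\prod_ay_a=\sigma_jH(j,S)$. This follows from the substitution $y_a=s_aH_a(j_a,S_a)$.
- Each earlier push and its release contribute $h\sum_a\ln(1-\gamma^2x_a^2)$, whatever the query was.
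- The last push contributes $h\sum_a\ln(1+\gamma x_a)$.

All of these are symmetric in $x_1,\dots,x_k$. Thus the derivative of $G$ at $u^S$ vanishes along the face.

Now let $i\ne S_a$ and $v=e_{(a,i)}-e_{(a,S_a)}$. The derivative along $v$ is $\sum_t\langle r_t,v\rangle/\langle r_t,u^S\rangle$. Each signal round contributes at most $2$. Among the query rounds, only those for group $a$ contribute. An earlier push and its release contribute at most
$$2h\gamma\Bigl(\frac1{1-\gamma/k}-\frac1{1+\gamma/k}\Bigr)\le5h\gamma^2,$$
and the last push contributes $-2h\gamma/(1+\gamma/k)\le-\frac{16}9h\gamma$. Since $h\gamma=3n$ and $\Lambda\gamma=1/8$, the derivative is at most $2n+\frac{15}8n-\frac{16}3n<0$.

Every feasible direction at $u^S$ is a direction along the face plus a nonnegative combination of such vectors $v$. By concavity, $u^S$ is optimal.

To compute the value, let $f(y)=\ln(1+\frac1{2k}\sum_ay_a)$ and $\kappa=\mathbb E[f(y)\prod_ay_a]$, with $y$ uniform on $\{\pm1\}^k$. The average of $f$ over $\{\prod_ay_a=\epsilon\}$ is $\mathbb Ef+\epsilon\kappa$. The signal therefore contributes
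$$n\,\mathbb Ef+\frac{n\kappa}N\sum_j\sigma_jH(j,S)=n\,\mathbb Ef+\beta Y_S,\qquad \beta=\frac{n\kappa}{\sqrt N}.$$
The contribution of the query rounds depends only on $J$.

For $U$ uniform on $[-1,1]$ we have $\frac12(g(1)-g(-1))=\mathbb Eg'(U)$. Applying this in each coordinate gives
$$|\kappa|=\frac{(k-1)!}{(2k)^k}\,\mathbb E\Bigl(1+\frac1{2k}\sum_aU_a\Bigr)^{-k}\ge\frac{(k-1)!}{(2k)^k}\ge\frac1{k(2e)^k},$$
by Jensen's inequality and $k!\ge(k/e)^k$. ∎

**Proof of Lemma 5.** Fix $\xi$ and carry out the $N$ simulations one after another. This is a deterministic procedure. It inspects at most $N\bar q$ distinct rounds among the first $nB$, which we number in order of first inspection. Call an inspection a *hit* if it lands on a signal round.

*There are few hits.* Fix $\sigma$ and a set $I\subseteq[N\bar q]$ of size $N/4$. The event that the first $N/4$ hits have the numbers in $I$ determines all answers up to the last of these hits. If the event is nonempty, it therefore prescribes the positions of $N/4$ signal vectors, and it has probability at most $B^{-N/4}$. Hence
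$$\mathbb P(\text{at least }N/4\text{ hits})\le\binom{N\bar q}{N/4}B^{-N/4}\le(4e\bar q/B)^{N/4}\le2^{-N/4}.$$

*The remaining signs are unpredictable.* Now fix the positions instead, and reveal $\sigma_j$ whenever block $j$ is hit. The procedure becomes a decision tree on $\sigma$. Condition on a leaf with fewer than $N/4$ hits. Then $\mathcal G_\xi$ and the numbers $\phi_{\xi,S}$ are fixed, while the unrevealed signs are independent and uniform.

Two distinct columns of $H$ differ in exactly $N/2$ entries. So, for $S\ne S'$, the difference $Y_S-Y_{S'}$ has at least $N/4$ coefficients $\pm2/\sqrt N$ on unrevealed signs. By Lemma 3(I),
$$\mathbb E\bigl|Y_S-Y_{S'}+(\phi_{\xi,S}-\phi_{\xi,S'})/\beta\bigr|\ge1/\sqrt2.$$
Split $\mathcal G_\xi$ into pairs, leaving at most one element out. The triangle inequality within each pair eliminates $w$. For $N\ge100$ we get
$$\mathbb E\,\mathrm{err}_\xi\ge\frac{|\mathcal G_\xi|-1}{2\sqrt2N}\ge\frac{|\mathcal G_\xi|}{3N}-0.01.$$

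As a function of the unrevealed signs, $\mathrm{err}_\xi$ is convex, being a partial minimum of a jointly convex function. It is also $N^{-1/2}$-Lipschitz, because
$$\tfrac1N\|Y-Y'\|_1\le N^{-1/2}\|Y-Y'\|_2=N^{-1/2}\|\sigma-\sigma'\|_2.$$
By Lemma 3(II), it falls $0.01$ below its mean with probability at most $2e^{-cN/10^4}$.

A union bound over $\xi$ gives failure probability at most $2^M(2^{-N/4}+2e^{-cN/10^4})$. This is at most $0.01$ when $C_0$ is large enough. ∎

## Appendix C. Proof of Theorem 10 (Base Algorithm)

Let $b=\max(1,1/(K\theta^2))$. Then $\omega_t\le b$ and $bD\le D+\Gamma$. The assumption $\Gamma\le T$ gives $b\le T$, and so
$$\sum_t\omega_t\le T^2,\qquad V_t\preceq3dT^2I.\tag{3}$$
Each $\ell_t$ is $3$-Lipschitz in $\|\cdot\|_1$ on $\Delta_d$. Thus every $v\in\Delta_d$ satisfies
$$\|\hat v-v\|_{V_t}\le1/T,\qquad F_t(\hat v)\le F_t(v)+T^{-2}.\tag{4}$$
We also use that, for $u,v\in\Delta_d$,
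$$|\ell_t(u)-\ell_t(v)|\le2|\langle r_t,u-v\rangle|\le2\lambda_t\|u-v\|_{V_{t-1}}.\tag{5}$$

**Proof of Theorem 10.** Work on the event of Lemma 9, and start from the bound in Lemma 7. Removing the weights costs at most $2\Gamma+1$. Replacing $v_t$ by $w_t$ costs at most $8$, by (5) and Lemma 8. Undoing the rounding of the returns costs at most $2$. The total is at most $20(D+\Gamma)$. The claims on $\Gamma$ follow from its definition.

We now count bits. Each stored round has $\omega_t\lambda_t^2\ge1/K$, so $|\mathcal K|\le KD$ by Lemma 7, and each takes $O(D)$ bits. The weights are integers, and $\lambda_t\ge1/(4T)$ by (3). So $V_t$, $w_t$, $Z$ and a refit counter can be stored exactly in $O(D^2)$ bits. Finally, $\Pi$ has at most $(d+1)^k$ coefficients, each of magnitude at most $T(k+1)(3d+1)^k$. Each takes $O(k\ln(dT))$ bits. ∎

**Proof of Lemma 7.** Since $\|r_t\|_2^2\le9d/4$, we have $\lambda_t\le1$. If $q_t<1$, then $\omega_t\lambda_t^2\le1/K$. So $\omega_t\lambda_t^2\le1$ in every round, which gives $V_t\preceq2V_{t-1}$. By Lemma 15 and (3),
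$$\sum_t\omega_t\lambda_t^2\le4\sum_t\omega_t\|r_t\|^2_{V_{t-1}^{-1}}\le16d\ln T\le D.$$

On $\Delta_d$ we have $\nabla^2F_t\succeq\frac49V_t$, and therefore
$$F_t(u)-F_t(v_{t+1})\ge\tfrac29\|u-v_{t+1}\|_{V_t}^2.\tag{6}$$
Let $\epsilon_t=F_t(v_t)-F_t(v_{t+1})\ge0$. Using (6), the optimality of $v_t$ for $F_{t-1}$, and (5),
$$\tfrac29\|v_t-v_{t+1}\|_{V_t}^2\le\epsilon_t\le\omega_t(\ell_t(v_t)-\ell_t(v_{t+1}))\le2\omega_t\lambda_t\|v_t-v_{t+1}\|_{V_t}.$$
Hence $\|v_t-v_{t+1}\|_{V_t}\le9\omega_t\lambda_t$ and $\epsilon_t\le18\omega_t^2\lambda_t^2$. It follows that $\sum_t\epsilon_t\le18bD\le18(D+\Gamma)$. By telescoping,
$$\sum_t\omega_t\ell_t(v_t)=\min F_T-\min F_0+\sum_t\epsilon_t.$$
The regularizer takes values in $[0,3d/2]$, which gives the last claim. ∎

**Proof of Lemma 8.** We use induction, starting from $w_1=v_1$. By (6), it suffices to show that $F_t(w_{t+1})\le F_t(v_{t+1})+3T^{-2}$. After a refit, this follows from (4).

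Suppose step 5 is used. The point $\hat v_{t+1}$ is feasible there, since (4), Lemma 7 and the induction hypothesis give
$$\|\hat v_{t+1}-w_t\|_{V_t}\le1/T+9\omega_t\lambda_t+4\sqrt2/T\le\delta_t.$$

Let $u$ be any feasible point and let $s\le t$ be a light round. Its polynomial is centered at $w_{s'}$, where $s'$ is the later of $s$ and the round following the last refit, if there was one. No refit occurs in rounds $s',\dots,t$, so
$$\|u-w_{s'}\|_{V_{s-1}}\le\sum_{i=s'}^t\delta_i\le Z,\qquad\text{and hence}\qquad|\langle r_s,u-w_{s'}\rangle|\le\theta Z\le\rho.$$
Write $\ell_s(u)=\ell_s(w_{s'})-\ln(1+x)$, where $x=\langle r_s,u-w_{s'}\rangle/\langle r_s,w_{s'}\rangle$. Then $|x|\le2\rho\le1/4$, so the Taylor remainder is at most $(2\rho)^{k+1}\le T^{-3}/4$. Rounding the coefficients adds at most $T^{-3}/2$.

Thus $|\tilde F_t-F_t|\le T^{-2}$ on the feasible set. We conclude that
$$F_t(w_{t+1})\le F_t(\hat v_{t+1})+2T^{-2}\le F_t(v_{t+1})+3T^{-2}.\qquad∎$$

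**Proof of Lemma 9.** If $K\theta^2\ge1$, all weights equal one and the two inequalities are trivial.

Otherwise, apply Lemma 16 with $\eta=1/(b\sqrt K)=\theta^2\sqrt K$ to the sequences $z_t=\pm1$, $\ \pm\ell_t(v_t)$, and $\pm\ell_t(u)$ for $u\in\mathcal U$. With probability at least $1-T^{-2}$, all of them satisfy
$$\sum_t(\omega_t-1)z_t\le(\mathcal N+D/\theta^2)/\sqrt K.\tag{7}$$
Rounds with $q_t<1$ are heavy, so their total weight is at most $D/\theta^2$ by Lemma 7. Taking $z_t=-1$ in (7) and using $K\ge4$ gives
$$\mathcal N-D/\theta^2\le(\mathcal N+D/\theta^2)/2.$$
Hence $\mathcal N\le3D/\theta^2$, and the right side of (7) is at most $\Gamma$. Passing from $\mathcal U$ to $\Delta_d$ costs at most $3T^2d^{-4}T^{-5}\le1$.

In both cases $\sum_t\omega_t\le T+\Gamma\le2T$. By Cauchy–Schwarz and Lemma 7,
$$\sum_t\delta_t\le9\sqrt{2DT}+7<15\sqrt{DT}=(P+1)\rho/\theta.$$
Each refit uses up more than $\rho/\theta$ of this sum, so there are at most $P$ refits. ∎

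## Appendix D. Proof of Theorem 12 and Its Consequences

**Proof of Lemma 11.** If there is no switch, then $\mathcal R_T=\mathcal R_T^{\mathsf A}\le R$. In that case $L_T^{\mathsf A'}-L_T^{\mathsf A}\le R'+2$, so $\mathcal R_T\ge-2R'-2$.

If the switch happens after round $\tau$, then $g=L_\tau^{\mathsf A'}-L_\tau^{\mathsf A}$ lies in $[R',R'+2+c]$. Therefore $\mathcal R_T=\mathcal R_T^{\mathsf A'}-g$ lies in $[-2R'-c-2,\,0]$. ∎

**Proof of Theorem 12.** For the lower bound, let $2\pi+\mu<1$ and fix a small $\varepsilon>0$. Take
$$k=\lceil\varepsilon\ln T\rceil,\qquad \nu=\frac T{Ck(P+1)^2},\qquad Q=0.$$
Then $CkM^{1/k}=O_\varepsilon(\ln T)$ and $C^k\le CT^{\varepsilon\ln C}$, so (2) holds for large $T$. Theorem 6 gives
$$\mathbb E|\mathcal R_T|\ge T^{1-2\pi-\mu/2-\varepsilon\ln C-o(1)}.$$
The exponent is positive, while $\mathbb E\mathcal R_T\le T^{o(1)}$. By (1), the same lower bound holds for $\mathbb E\mathcal W_T$, and hence for the expected windfall on some fixed bounded market. Let $\varepsilon\to0$.

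For the upper bounds, fix a large constant $k$. Since $d=T^{o(1)}$, we can choose $K=T^{\mu-o(1)}$ so that Track, the algorithm of Lemma 17, and the counter of Switch together fit in $M$ bits.

Apply Lemma 11 with $R'=20(D+\Gamma)$ and $c=\ln3$. The failure event contributes $o(1)$ in expectation, because $|\mathcal R_T|\le T\ln3$ always. So the expected regret is $O(d\ln T)$, and the expected windfall is $O(d\ln T+\Gamma)$.

If $2\pi+\mu>1+6/k$, then $\Gamma=0$ for large $T$. In all cases $\Gamma\le T^{1-2\pi-\mu/2+6/k+o(1)}$. Since $k$ is arbitrary, both upper bounds follow. ∎

**Proof of Corollary 13.** Fix $\alpha\in(0,1/4)$ and suppose that $Q\le T^{1/2-2\alpha}$. Take $\nu=T^\alpha$ and $k=\lceil\varepsilon\ln T\rceil$ with $\varepsilon\ln C<\alpha/2$. Then $Ck\nu(1+Q\nu)^2\le T^{1-\alpha+o(1)}$, and (2) holds for large $T$. Theorem 6 gives $\mathbb E|\mathcal R_T|\ge T^{\alpha/2-o(1)}$, a contradiction.

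For the converse, run Track with $K=4$, a constant $k>3/\alpha$, and $P=\lfloor T^{1/2+\alpha}\rfloor$. Then $\Gamma=0$ for large $T$, and the algorithm is deterministic. Simulate its refits by lookups. ∎

**Proof of Proposition 14.** Normalize so that $\max_ir_{t,i}=1$. Playing $(1-1/T)p+\mathbf 1/(dT)$ on $r_t$ is the same as playing $p$ on
$$r_t'=(1-1/T)r_t+\frac{\langle r_t,\mathbf 1\rangle}{dT}\mathbf 1\in[1/(dT),1]^d.$$
The optimal losses of the two markets differ by at most $-T\ln(1-1/T)\le2$. Rounding $r_t'$ up to multiples of $1/(dT^2)$ changes each loss by at most $1/T$. So, at a cost of $O(1)$, we may assume that losses lie in $[0,c]$ with $c=\ln(dT)$, and that each return takes $O(D)$ bits.

Let $\mathsf A'$ keep each round independently with probability $K/T$, and play the Universal Portfolio $p_t$ of the rounds kept so far. Apply Lemma 16 with $b=T/K$ and $\eta=\sqrt{DK}/T$ to the sequences $1$, $\ \pm\ell_t(p_t)/c$, and $\pm\ell_t(u)/c$ for $u\in\mathcal U$. With probability at least $1-T^{-2}$, each resulting sum is at most $2T\sqrt{D/K}$.

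On this event at most $3K$ rounds are kept, so we may cap the storage there. By Lemma 2, the weighted regret lies in $[0,DT/K]$. Passing from $\mathcal U$ to $\Delta_d$ costs at most $1$, because the losses are $dT$-Lipschitz in $\|\cdot\|_1$. Therefore
$$|\mathcal R_T^{\mathsf A'}|\le(4c+1)T\sqrt{D/K}+1.$$
Lemma 11, with $\mathsf A$ run on the modified market, completes the proof. ∎

## References

- [ABL+20] A. Andoni, C. Burns, Y. Li, S. Mahabadi, D. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.
- [AH05] A. Agarwal, E. Hazan. Efficient algorithms for online game playing and universal portfolio management. Technical report, 2005.
- [BGLS18] A. Blum, S. Gunasekar, T. Lykouris, N. Srebro. On preserving non-discrimination when combining expert advice. NeurIPS, 2018.
- [CMP16] M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.
- [CO96] T. Cover, E. Ordentlich. Universal portfolios with side information. IEEE Trans. Inf. Theory, 1996.
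- [Cov91] T. Cover. Universal portfolios. Mathematical Finance, 1991.
- [GM07] A. Gál, P. B. Miltersen. The cell probe complexity of succinct data structures. Theoret. Comput. Sci., 2007.
- [GM16] E. Gofer, Y. Mansour. Lower bounds on individual sequence regret. Machine Learning, 2016.
- [GMM21] C. Guzmán, N. Mehta, A. Mortazavi. Best-case lower bounds in online learning. arXiv:2106.12688, 2021.
- [HAB17] J. Huggins, R. Adams, T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. NeurIPS, 2017.
- [HAK07] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- [JOG22] R. Jézéquel, D. Ostrovskii, P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.
- [JSS26] V. Jouanne, M. L. Santoni, M. L. Scullin. Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.
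- [KV02] A. Kalai, S. Vempala. Efficient algorithms for universal portfolios. JMLR, 2002.
- [LMTU16] E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. PODS, 2016.
- [LWW20] Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace sketch problem with applications. SODA, 2020.
- [LWZ18] H. Luo, C.-Y. Wei, K. Zheng. Efficient online portfolio with logarithmic regret. NeurIPS, 2018.
- [MR22] Z. Mhammedi, A. Rakhlin. Damped online Newton step for portfolio selection. COLT, 2022.
- [Sza76] S. Szarek. On the best constants in the Khinchin inequality. Studia Math., 1976.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [ZAK22] J. Zimmert, N. Agarwal, S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. COLT, 2022.
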